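# Sparse additive quantile models without compatibility conditions: fast rates in polynomial time at fixed sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized estimators for sparse additive quantile models attain fast rates under compatibility conditions on the covariates. Without such conditions, their known rates are no faster than $n^{-1/2}$. This paper obtains fast rates without compatibility conditions when the number $s$ of active components is fixed. The running time is $C_s(np)^{c}$, where $c$ does not depend on $s$. The errors may be heterogeneous and need no moments, but their density is bounded above, and bounded below near the quantile. For finite-rank and Gaussian kernels, the excess risk is at most $\exp\{C_s(\log\log np)^s\}/n$ under every design. This is $n^{-1+o(1)}$ even when $p$ is quasi-polynomial in $n$. For periodic Sobolev components of any order $m>1/2$ and polynomial $p$, the minimax rate is attained up to a logarithmic factor if the covariates have uniform marginals and sufficiently smooth bivariate densities. Their joint law may be singular. The predictor is not itself sparse or additive.

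**Keywords** Additive models · Compatibility condition · Oracle inequality · Quantile regression · Reproducing kernel Hilbert space

## 1 Introduction

We study prediction from $p$ covariates in the sparse additive quantile model

$$y_i=\mu_\tau+\sum_{j\in S}f_j^*(x_{ij})+\epsilon_i,\qquad \mathbb P(\epsilon_i\le 0\mid x_i)=\tau,\qquad i=1,\dots,n. \tag{1}$$

The unknown set $S$ has at most $s$ elements, and each $f_j^*$ belongs to a reproducing kernel Hilbert space (RKHS).

Lv, He and Wang (2017) sought an estimator for (1) that is efficiently computable, tolerates heavy tails, and needs no condition on the dependence among covariates. They used the sparsity-smoothness penalty of Meier et al. (2009) and obtained an excess risk bound slower than $n^{-1/2}$. Fast rates are available under conditions of restricted eigenvalue type (Koltchinskii and Yuan 2010; Kato 2011; Lv et al. 2018). The gap is real for penalized methods. Even with two active linear components, there are designs on which convex coordinate-separable penalties have prediction error of order $n^{-1/2}$ (Zhang et al. 2017). Exhaustive search avoids the problem but examines about $p^s$ models.

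Work on linear regression has gone part of the way. For arbitrary designs, Kelner et al. (2023) improved on exhaustive search by a polynomial factor, and Price et al. (2022) gave a meet-in-the-middle method. In both, the exponent of $p$ remains proportional to $s$. Chandrasekaran et al. (2025) obtained polynomial time for every design when the support is random. On the negative side, there is evidence of hardness for estimators that must return a sparse vector (Zhang et al. 2014), and for a quadratic loss in $s$ for general predictors (Buhai et al. 2024).

We show that, for fixed $s$, fast prediction rates are attainable with an exponent of $p$ that does not depend on $s$. There are three results.

1. Any $p$ subspaces can be extended efficiently to about $p^2$ subspaces in which every sum of $s$ vectors from the original ones can be written almost without cancellation. The dimension of the new subspaces depends on $p$ only quasi-polylogarithmically (Theorem 1).
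2. Boosting over these subspaces satisfies a fast oracle inequality for every design and every active set (Theorem 2). For finite-rank and Gaussian kernels the rate is $\exp\{C(\log\log np)^s\}/n$ (Corollary 1).
3. For periodic Sobolev classes and polynomial $p$, uniform marginals and smooth bivariate densities suffice for the minimax rate up to a logarithmic factor (Theorem 3).

The strategy of enlarging the dictionary, and of rebuilding it after each boosting step, is due to Kelner et al. (2023). Our graph decomposition adapts that of Arora et al. (2015), sharpened by an iteration of the kind used for hypercontractive Markov chains (Diaconis and Saloff-Coste 1996). The contribution here is a construction that works for arbitrary subspaces and arbitrary supports.

The results have limits. We do not obtain the minimax rate for Sobolev classes under completely arbitrary designs, and we do not cover $\log p\asymp n^\nu$. The constants grow very quickly with $s$, so the algorithm is not proposed for practical use.

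Section 2 defines the estimator, Section 3 constructs the dictionary, and Section 4 gives the risk bounds. The remaining proofs are in the Appendix.

## 2 Proposed approach

### 2.1 Preambles

A function is identified with its vector of values at $x_1,\dots,x_n$. We give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The orthogonal projection onto a subspace $U$ is $P_U$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$, and let $f^*(x)$ be the conditional $\tau$-quantile of $y$. The excess risk of $f$ is

$$\mathcal E(f)=\mathbb E\{\rho_\tau(y-f(x))-\rho_\tau(y-f^*(x))\}.$$

Throughout, $n\ge2$, $p\ge16$ and $2\le s\le p$. Running times count operations on real numbers, with an eigendecomposition counted as polynomial in the size of the matrix. Constants $C$ may change from line to line and never depend on $n$, $p$ or the design.

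### 2.2 Quantile boosting over a stable dictionary

Compatibility conditions require that active components do not nearly cancel. We allow cancellation and look for another representation of the sum.

**Definition 1** Let $V_1,\dots,V_p$ be subspaces of $\mathbb R^n$. A family $\mathcal D$ of subspaces is *$(s,\delta)$-stable* for them if the following holds. For all indices $j_1,\dots,j_s$ and all $u_i\in V_{j_i}$, the vector $w=u_1+\dots+u_s$ is a sum of fewer than $2^s$ vectors, each lying in a member of $\mathcal D$ and having norm at most

$$2\|w\|_n+\delta\max_i\|u_i\|_n .$$

**Theorem 1** *There are an absolute constant $c_0$ and a constant $C=C(s)\ge1$ with the following property. Let $V_1,\dots,V_p$ be any subspaces of dimension at most $q$, let $0<\delta\le1/2$, and let $t\ge1$ be an integer. In time $Ct\{np\log(1/\delta)\}^{c_0}$ one can compute an $(s,\delta)$-stable family of at most $Cp^2\log(1/\delta)$ subspaces, each of dimension at most $G$, where*

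$$\log G=Ct^{s-1}\big\{\log q+\log\log(p/\delta)+e^{-t/C}\log p\big\}. \tag{2}$$

Two choices of $t$ will be used. Taking $t=\lceil C\log\log p\rceil$ gives

$$G\le\{q\log(p/\delta)\}^{C'(\log\log p)^{s-1}},\qquad C'=C'(s). \tag{3}$$

For any $\varepsilon>0$, a sufficiently large constant $t$ gives

$$G\le\{q\log(p/\delta)\}^{C'}p^{\varepsilon},\qquad C'=C'(s,\varepsilon). \tag{4}$$

The estimator is a form of gradient boosting (Friedman 2001). Choose subspaces $V_j$ of dimension at most $q$ using only the covariates, for example the leading eigenspaces of the kernel matrices. Let $\bar f$ bound $|f^*|$, let $\bar b$ bound the error density, and put $\delta=1/(n\Lambda)$ for a parameter $\Lambda\ge1$.

For $v\in\mathbb R^n$, let $B(v)$ be the span of $v$ and the constant vector. Let $\mathcal D(v)$ consist of $B(v)$ and the family that Theorem 1 gives for the subspaces $(I-P_{B(v)})V_j$. Start from $v=0$ and repeat the following $L=\lceil C\log n\rceil$ times.

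1. Compute the scores $\psi_i(v)=\tau-1\{y_i\le v_i\}$.
2. Find $U\in\mathcal D(v)$ maximizing $\|P_U\psi(v)\|_n$.
3. Round the coordinates of $P_U\psi(v)$, in a fixed orthonormal basis of $U$, to the nearest multiples of $1/n$. Call the result $h$.
4. Replace $v$ by $v+h/\bar b$ and truncate each entry to $[-\bar f,\bar f]$.

The last iterate $\hat v$ estimates $f^*$ at the design points.

To predict at a new point $x$, insert it at a uniformly random position in the sample and treat its response as hidden. Hide each other response independently with probability $1/2$. Independently replace each hidden response by $-\infty$ with probability $\tau$ and by $+\infty$ otherwise. Run the procedure on the $n+1$ points, and let $\hat f(x)$ be the fitted value at $x$.

## 3 Computing algorithm

This section constructs the family in Theorem 1. Nearly orthogonal vectors cannot cancel, so whenever two summands overlap, we move the overlap into a subspace that they share. As in the decomposition of Efron and Stein (1981), this produces one summand for each nonempty $T\subseteq\{1,\dots,s\}$. To keep the family small, the subspace for $T$ must be determined by any one index $j_i$ with $i\in T$, together with one of at most $2p$ guesses.

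Set $N=4^s$ and

$$\gamma=\frac1{N(2s+19)},\qquad \eta=\frac1{10N},\qquad H=\{8(2\log_2p+2)^2\}^{1/\gamma}\,p^{(1-\gamma)^t}.$$

Let $L_0=\lceil C\log(1/\delta)\rceil$ with $C=C(s)$ large, and let $\xi=\eta^22^{-1/\gamma}/L_0$.

### 3.1 Two operations on graphs

Consider a bipartite multigraph with edge set $E$, where $1\le|E|\le p^2$, and with no isolated vertices. Put $\pi(a)=\deg(a)/|E|$ for a vertex $a$, so that each side has mass one. Put $\pi(Z)=|Z|/|E|$ for $Z\subseteq E$. For $E_0\subseteq E$ define

$$(Mg)(a)=\frac1{\deg(a)}\sum_{ab\in E_0}g(b),$$

where degrees are those of $E$. This operator is self-adjoint on $L^2(\pi)$, and is a contraction on both $L^1(\pi)$ and $L^2(\pi)$.

**Lemma 1** *In time $t\,p^{O(1)}$, the set $E$ can be partitioned into a core $E_0$ and further sets called pieces, such that:*

*(i) each piece $Z$ has $\pi(Z)\le2^{-1/\gamma}$, and each vertex meeting $Z$ has at least a fraction $\pi(Z)^{2\gamma}/4$ of its edges in $Z$;*

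*(ii) $\|M^t\|_{\rm HS}^2\le2H^2$.*

At each vertex, rank the pieces that meet it in decreasing order of their number of edges at that vertex. By (i), the rank of $Z$ is at most $4\pi(Z)^{-2\gamma}$.

**Lemma 2** *Attach to each vertex $a$ a subspace of dimension at most $K$, with projection $\Pi_a$. In polynomial time one can compute a subspace $F$ such that*

$$\dim F\le8KH^4(2K/\xi)^{4t+2},\qquad \frac1{|E|}\sum_{ab\in E_0}\|\Pi_a(I-P_F)\Pi_b\|_{\rm HS}^2\le\xi .$$

### 3.2 Configurations and sweeps

Below, $T,T',R$ are nonempty subsets of $\{1,\dots,s\}$. A *type* is a pair $e=\{T,T'\}$ in which neither set contains the other. There are at most $N/2$ types. For each type, fix an order of the two sets and positions $i\in T\setminus T'$ and $i'\in T'\setminus T$, and write $R=T\cup T'$.

A *configuration* consists of the following data.

- For each $T$, each $i\in T$ and each index $j\le p$, there is a *tag* $\lambda_{T,i}(j)$. The *$T$-label* of $j$ in position $i$ is $\ell_{T,i}(j)=(\lambda_{R,i}(j))_{R\supseteq T}$. A $T$-label restricts to an $R$-label for every $R\supseteq T$.
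- For each type $e$, there is a set $E_e$ of pairs $(j,j')$, all satisfying $\ell_{R,i}(j)=\ell_{R,i'}(j')$.

The pairs in $E_e$ with a given $R$-label form a *block*. We regard a block as a bipartite multigraph in which $(j,j')$ joins the vertices $\ell_{T,i}(j)$ and $\ell_{T',i'}(j')$. Lemma 1 is applied to every block, and the pieces receive distinct names.

A tuple $J=(j_1,\dots,j_s)$ *fits* the configuration if two conditions hold:

- for each $T$, the tag $\lambda_{T,i}(j_i)$ is the same for all $i\in T$;
- for each type $e$, the pair $(j_i,j_{i'})$ belongs to $E_e$.

A fitting tuple thus has one label for each $T$ and one edge of each type. In the initial configuration, $\lambda_{\{i\},i}(j)=j$, all other tags are empty, and each $E_e$ contains all $p^2$ pairs. Every tuple fits it.

Given a configuration, we maintain a subspace $U_{T,a}$ for every $T$-label $a$. Initially $U_{\{i\},a}=V_j$ for $a=\ell_{\{i\},i}(j)$, and all other subspaces are zero. A *sweep* treats each pair of distinct sets once, in a fixed order, as follows.

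- **A nested pair $T\subsetneq R$.** For each $R$-label $c$, put $F=U_{R,c}$. Replace $U_{T,a}$ by $(I-P_F)U_{T,a}$ for every $a$ that restricts to $c$.
- **A type $\{T,T'\}$.** For each block, with $R$-label $c$, obtain $F$ from Lemma 2 using the current subspaces. Replace $U_{T,a}$ by $(I-P_F)U_{T,a}$ for every $a$ that restricts to $c$, and do the same for $T'$. Replace $U_{R,c}$ by $U_{R,c}+F$.

We perform $L_0$ sweeps. Call a core edge $ab$ *bad* if $\|\Pi_a(I-P_F)\Pi_b\|_{\rm HS}>\eta$ in at least one of them. By Lemma 2 and Markov's inequality, the bad edges make up at most a fraction $L_0\xi/\eta^2=2^{-1/\gamma}$ of each block.

**Proposition 1** *Suppose that $J$ fits the configuration and that all its edges are core edges that are not bad. Then every sum $w=\sum_iu_i$ with $u_i\in V_{j_i}$ has a representation as in Definition 1, using the subspaces present after one of the sweeps $0,1,\dots,L_0$.*

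*Proof* Write $U_T$ for the subspace attached to the $T$-label of $J$. We maintain vectors $u_T\in U_T$ with sum $w$, starting from $u_{\{i\}}=u_i$ and zero otherwise. Whenever $U_T$ is replaced by $(I-P_F)U_T$, we transfer $z=P_Fu_T$ from $u_T$ to $u_R$. This preserves both the sum and the memberships. A sweep makes at most $N$ transfers.

Fix a sweep. Let $u_*=\max_T\|u_T\|_n$ at its start, and let $D$ be the sum of $\|z\|_n$ over its transfers. During the sweep, each $u_T$ stays within $D$ of its starting value.

Immediately after a pair is treated, its two vectors have inner product at most $\eta(u_*+D)^2$ in absolute value. For a nested pair the inner product is zero, and for a type the bound holds because the edge is not bad. Hence, at the start of the sweep,

$$|\langle u_T,u_{T'}\rangle|\le\eta(u_*+D)^2+2u_*D+D^2\qquad(T\ne T').$$

If $D\le\eta u_*$, the right side is at most $7\eta u_*^2$. Then $\|w\|_n^2\ge(1-7N\eta)u_*^2\ge u_*^2/4$, and the starting representation is the one required.

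Suppose instead that $D>\eta u_*$ in every sweep. Put $\omega=64N^2/\eta^2$, $c_s=1$ and $c_{r-1}=\omega c_r^2$, and consider

$$\Psi=\sum_Tc_{|T|}\|u_T\|_n^2 .$$

A transfer from $T$ to $R$ has $c_{|T|}\ge\omega c_{|R|}^2$. It therefore changes $\Psi$ by at most

$$-(c_{|T|}-c_{|R|})\|z\|_n^2+2c_{|R|}\|z\|_n\|u_R\|_n\le-\tfrac12\|z\|_n^2+\tfrac4\omega(u_*+D)^2 .$$

Since $u_*+D\le2D/\eta$, the change over the sweep is at most

$$-\frac{D^2}{2N}+\frac{16ND^2}{\omega\eta^2}=-\frac{D^2}{4N}.$$

Also $D^2>\eta^2u_*^2\ge\eta^2\Psi/(2^sc_1)$, with $\Psi$ taken at the start. Thus each sweep contracts $\Psi$ by a factor less than one that depends only on $s$. After $L_0$ sweeps, every $u_T$ has norm at most $\delta\max_i\|u_i\|_n$. □

### 3.3 Refining a configuration

For each type $e=\{T,T'\}$ we allow two kinds of *moves*.

**(a)** Keep only the bad edges in $E_e$. This move has weight $1/(2N)$.

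**(b)** Given integers $r,r'\ge1$, keep in $E_e$ only the edges that lie in a piece of rank $r$ at their left vertex and rank $r'$ at their right vertex. Then update the tags of $R$, for every $j$:

- for $k\in T$, append to $\lambda_{R,k}(j)$ the name of the piece of rank $r$ at $\ell_{T,k}(j)$;
- for $k\in T'\setminus T$, append to $\lambda_{R,k}(j)$ the name of the piece of rank $r'$ at $\ell_{T',k}(j)$.

Append a blank if there is no such piece. Finally, for every type, delete the edges that no longer satisfy the required equality of labels. This move has weight $1/\{8N(rr')^2\}$.

The weight of a sequence of moves is the product of their weights.

> **Dictionary algorithm**
>
> **given** $V_1,\dots,V_p$, $s$, $\delta$ and $t$
>
> **for** every sequence of moves of weight at least $1/p$, including the empty sequence: apply it to the initial configuration, run $L_0$ sweeps on the result, and record all subspaces present after sweeps $0,1,\dots,L_0$
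>
> **return** all recorded subspaces

**Proposition 2** *There are at most $2p$ such sequences. For every tuple $J$, one of them produces a configuration satisfying the hypothesis of Proposition 1.*

*Proof* The weights of all possible moves sum to at most

$$\frac12\Big\{\frac12+\frac18\Big(\sum_{r\ge1}r^{-2}\Big)^2\Big\}<\frac12 .$$

All finite sequences together therefore have weight at most 2. This proves the first claim.

Suppose that $J$ fits a configuration but the hypothesis of Proposition 1 fails. If an edge of $J$ is bad, make move (a) for its type and put $h=1/\gamma$. Otherwise some edge of $J$ lies in a piece $Z$. In that case, make move (b) with the ranks of $Z$ at the two ends of this edge, and put $h=\log_2\{1/\pi(Z)\}\ge1/\gamma$.

In both cases $J$ fits the new configuration. In case (b) this is because every position in $R$ appends the same name, that of $Z$. The block containing the chosen edge shrinks by a factor of at least $2^h$, and no block containing an edge of $J$ grows.

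In case (b) we have $r,r'\le4\cdot2^{2\gamma h}\le2^{4\gamma h}$. So in both cases the weight of the move is at least

$$2^{-(2s+3)-16\gamma h}\ge2^{-(2s+19)\gamma h}=2^{-h/N}.$$

The edges of $J$ lie in at most $N/2$ blocks. Each block starts with $p^2$ edges and never becomes empty. The process therefore stops, with $\sum h\le N\log_2p$, and the sequence has weight at least $1/p$. □

## 4 Statistical theory

**Assumption A1** There are constants $\bar f\ge1$ and $\bar b\ge b>0$ such that $|f^*|\le\bar f$, and the conditional distribution function $F(\cdot\mid x)$ of $y-f^*(x)$ satisfies

$$F(0\mid x)=\tau,\qquad |F(u\mid x)-F(u'\mid x)|\le\bar b|u-u'|\quad(u,u'\in\mathbb R),$$
$$|F(u\mid x)-\tau|\ge b|u|\quad(|u|\le1).$$

The errors may even be infinite with positive probability. From now on, constants may depend on $s,\bar f,b$ and $\bar b$.

The first result does not require model (1) to be correct.

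**Theorem 2** *Let $x_1,\dots,x_n$ be arbitrary, let the responses be independent, and suppose that A1 holds. Then*

$$\mathbb E\|\hat v-f^*\|_n^2\le C\Big\{\inf_g\|g-f^*\|_n^2+\frac{G\log^2n}{n}\Big\}.$$

*Here $G$ is given by (2) with $\delta=1/(n\Lambda)$. The infimum is over all $g=\mu+\sum_{j\in S}g_j$ with $\mu\in\mathbb R$, $|S|\le s$, $g_j\in V_j$ and $\|g_j\|_n\le\Lambda$.*

No eigenvalue of the design appears, and the size of the components enters only through $\log\Lambda$.

**Corollary 1** *Let the observations be independent and identically distributed from (1), with any distribution of the covariates. Suppose that A1 holds, the kernels are bounded by one, and each $f_j^*$ has RKHS norm at most one. Let $V_j$ be spanned by the $q$ leading eigenvectors of the $j$th kernel matrix. For suitable $q$ and $t$, the following hold.*

*(i) If the kernels have bounded rank, or are Gaussian kernels of fixed bandwidth on $[0,1]$, then*

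$$\mathbb E\,\mathcal E(\hat f)\le\frac{\exp\{C(\log\log np)^s\}}{n},$$

*where $C$ also depends on the rank or bandwidth.*

*(ii) For all $A,\varepsilon>0$ there is $m_0=m_0(s,A,\varepsilon)$ with the following property. If $p\le n^A$ and the RKHS is a Sobolev space on $[0,1]$ of integer order $m\ge m_0$, then $\mathbb E\,\mathcal E(\hat f)\le Cn^{-1+\varepsilon}$, where $C$ also depends on $m,A,\varepsilon$.*

*In both cases, a prediction takes time $C(np)^{c}$ with $c$ absolute.*

The bound in (i) is $n^{-1+o(1)}$ whenever $\log\log p=o\{(\log n)^{1/s}\}$. This includes $p=\exp\{(\log n)^A\}$ for every $A$. The Gaussian kernel is the one used in the experiments of Lv, He and Wang (2017).

For Sobolev classes of arbitrary order, the power of $q$ in (4) is too costly. It can be avoided under a condition on pairs of covariates. Let $\phi_1,\phi_2,\dots$ be the nonconstant orthonormal trigonometric functions on $[0,1]$, in order of frequency.

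**Assumption A2** Each covariate $X_j$ is uniform on $[0,1]$. There are constants $\alpha$ and $A_0$ such that, for all $j\ne k$, $q\ge1$ and $h\in L^2[0,1]$,

$$\sum_{l>q}\{\mathbb E\,\phi_l(X_j)h(X_k)\}^2\le A_0\,q^{-2\alpha}\|h\|_{L^2}^2 .$$

The inequality holds if the bivariate densities are periodic and have $\alpha$ uniformly bounded derivatives.

Assumption A2 allows exact collinearity. The solutions of $\sum_{j=1}^5e^{2\pi\mathrm iX_j}=0$ near the regular pentagons form a three-dimensional manifold, and the projection onto any two coordinates is a submersion there. Give this manifold a smooth, compactly supported, rotation-invariant density. The marginals are then uniform and the bivariate densities are infinitely differentiable. Yet $\sum_{j\le5}\cos(2\pi X_j)=0$, so the compatibility constant is zero.

**Theorem 3** *Fix $m>1/2$ and $A>0$. There is $\alpha_0=\alpha_0(s,m,A)$ with the following property. Let the observations be independent and identically distributed from (1), with $p\le n^A$, $f_j^*=\sum_l\theta_{jl}\phi_l$ and $\sum_ll^{2m}\theta_{jl}^2\le1$. Suppose that A1 holds, and that A2 holds with $\alpha\ge\alpha_0$. Then a version of $\hat f$, computable in time $C(np)^c$ with $c$ absolute, satisfies*

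$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{\log^2n}{n}\Big)^{2m/(2m+1)},$$

*where $C$ also depends on $m,A,A_0$.*

The rate $n^{-2m/(2m+1)}$ cannot be improved even for one component with Gaussian errors (Stone 1982). Theorem 3 is therefore optimal up to the logarithmic factor.

## 5 Conclusion

For a fixed number of active components, compatibility conditions are not needed for efficient prediction at fast rates with finite-rank or Gaussian kernels. For periodic Sobolev classes and polynomial $p$, they can be replaced by the pairwise condition A2. The price is a predictor that is no longer a sparse additive function.

Two questions remain. The first is whether $G$ can be made nearly linear in $q$, which would give nearly minimax rates for Sobolev classes without A2. The second is whether $G$ can be made polynomial in $\log p$, which would allow $\log p$ to be a small power of $n$.

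## Appendix: Main Proofs

*Proof of Lemma 1* Start with $E_0=E$. For each vertex $a$, put $g_0=1_a/\pi(a)$ and $g_l=M^lg_0$ for $l\le t$. Each $g_l$ is supported on one side, with $0\le g_l\le|E|$ and $\|g_l\|_1\le1$.

The *level sets* of $g_l$ are its whole side, denoted $A^{(0)}$, and the sets $A^{(i)}=\{g_l>2^{i-1}\}$ for $1\le i\le\lceil\log_2|E|\rceil$. There are at most $I_0=2\log_2p+2$ of them, and $g_l\le\sum_i2^i1_{A^{(i)}}$.

Suppose that, for some $a$ and some $l<t$, there are level sets $A$ of $g_l$ and $B$ of $g_{l+1}$ such that the edges of $E_0$ between them have mass

$$x>2\{\pi(A)\pi(B)\}^{(1+\gamma)/2}. \tag{5}$$

Since $x\le\min\{\pi(A),\pi(B)\}$, it follows that $x<2^{-1/\gamma}$ and

$$\max\{\pi(A),\pi(B)\}\le x^{(1-\gamma)/(1+\gamma)}\le x^{1-2\gamma}.$$

From this set of edges, repeatedly discard those at any vertex that retains less than a fraction $x^{2\gamma}/4$ of its degree in $E$. The discarded mass is at most $x^{2\gamma}\{\pi(A)+\pi(B)\}/4\le x/2$. What remains is nonempty and satisfies (i). Declare it a piece, remove it from $E_0$, and recompute $M$. After at most $|E|$ rounds, no pair of level sets satisfies (5).

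At that point put $D_l=\max\{1,\|g_l\|_2\}$. The level sets of $g_l$ satisfy $2^i\pi(A^{(i)})\le2$ and $4^i\pi(A^{(i)})\le4D_l^2$. Hence

$$2^i\pi(A^{(i)})^{(1+\gamma)/2}\le2D_l^{1-\gamma}.$$

Summing over pairs of level sets gives

$$\|g_{l+1}\|_2^2=\langle g_{l+1},Mg_l\rangle_{L^2(\pi)}\le8I_0^2(D_lD_{l+1})^{1-\gamma},$$

so $D_{l+1}\le8I_0^2D_l^{1-\gamma}$. As $D_0\le p$, we obtain $D_t\le H$ for every starting vertex $a$. Finally,

$$\|M^t\|_{\rm HS}^2=\sum_a\pi(a)\big\|M^t\{1_a/\pi(a)\}\big\|_2^2\le2H^2 .\qquad\square$$

*Proof of Lemma 2* Put $\sigma=\xi/(2K)$, $r=2H^2\sigma^{-2t}$ and $\theta=(\sigma/r)^2$. Let $F$ be spanned by the eigenvectors of $\sum_a\pi(a)\Pi_a$ with eigenvalue greater than $\theta$. This matrix has trace at most $2K$, so $\dim F\le2K/\theta$, which is the stated bound.

Put $\Gamma_a=(I-P_F)\Pi_a(I-P_F)$ and $\bar\Gamma=\sum_a\pi(a)\Gamma_a$. Then $0\le\operatorname{tr}(\Gamma_a\Gamma_{a'})\le K$ and $\operatorname{tr}\bar\Gamma^2\le2K\theta$. For any unit vector $\varphi\in L^2(\pi)$, the Cauchy–Schwarz inequality gives

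$$\Big\|\sum_a\pi(a)\varphi(a)\Gamma_a\Big\|_{\rm HS}^2\le\Big[\sum_{a,a'}\pi(a)\pi(a')\{\operatorname{tr}(\Gamma_a\Gamma_{a'})\}^2\Big]^{1/2}\le K\sqrt{2\theta}. \tag{6}$$

Regard $\Gamma$ as a matrix-valued element of $L^2(\pi)$. Its squared norm is at most $2K$, and the quantity to be bounded equals $\frac12\langle\Gamma,M\Gamma\rangle_{L^2(\pi)}$.

Expand $\Gamma$ in eigenfunctions of $M$. The eigenvalues of modulus at most $\sigma$ contribute at most $\sigma K$. By Lemma 1(ii) there are at most $r$ others, and by (6) they contribute at most $rK\sqrt{2\theta}/2\le\sigma K$. The total is at most $\xi$. □

*Proof of Theorem 1* Stability follows from Propositions 1 and 2. A configuration has at most $sp$ labels for each $T$, so at most $2p(L_0+1)2^ssp$ subspaces are recorded.

Projections do not increase dimension. A subspace $U_{R,c}$ is enlarged at most $NL_0$ times, each time by applying Lemma 2 to subspaces indexed by proper subsets of $R$. Hence $\dim U_{T,a}\le K_{|T|}$, where

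$$K_1=q,\qquad K_r=8NL_0K_{r-1}H^4(2K_{r-1}/\xi)^{4t+2}.$$

This gives $\log K_r\le(4t+3)\log K_{r-1}+Ct\log(2L_0)+4\log H$, and so

$$\log K_s\le Ct^{s-1}\{\log q+\log(2L_0)+\log H\}.$$

Since $\log H\le C\log\log p+e^{-\gamma t}\log p$, (2) follows.

Every initial segment of an admissible sequence of moves is admissible, so the at most $2p$ configurations can be generated as a tree. Each has at most $Np^2$ edges and $2^ssp$ labels. Processing it requires Lemma 1 and $L_0$ rounds of operations on $n\times n$ matrices. The exponents in this cost do not depend on $s$. □

The next lemma analyses boosting for a general rule $v\mapsto\mathcal D(v)$.

**Lemma 3** *Fix the design, and suppose that the responses are independent and A1 holds. Suppose that the rule $\mathcal D(\cdot)$ does not use the responses, and always gives at most $N_0$ subspaces of dimension at most $d$. Suppose also that there are $k$ and $a$ such that, for every $v\in[-\bar f,\bar f]^n$, the vector $\Delta=f^*-v$ can be written as $w_0+w_1+\dots+w_k$, where*

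$$\|w_0\|_n\le a,\qquad w_l\in U_l\in\mathcal D(v),\qquad \|w_l\|_n\le k(\|\Delta\|_n+a)\quad(1\le l\le k).$$

*Then, with constants depending also on $k$,*

$$\mathbb E\|\hat v-f^*\|_n^2\le C\{a^2+(d\log n+\log N_0)(\log n)/n\}.$$

*Proof* Put $\bar\psi(v)=\mathbb E\psi(v)$ and

$$\mathcal R(v)=\frac1n\sum_i\int_0^{v_i-f^*(x_i)}\{F(u\mid x_i)-\tau\}\,du .$$

Then $\mathcal R$ is convex, and its gradient $-\bar\psi$ is $\bar b$-Lipschitz. Truncation does not increase $\mathcal R$. On the cube $[-\bar f,\bar f]^n$, A1 gives

$$\frac b{4\bar f}\|\Delta\|_n^2\le\mathcal R(v)\le\frac{\bar b}2\|\Delta\|_n^2 . \tag{7}$$

Let $\beta=\max_{U\in\mathcal D(v)}\|P_U\bar\psi(v)\|_n$. By convexity and the assumed decomposition,

$$\mathcal R(v)\le\langle\bar\psi(v),\Delta\rangle\le\bar ba\|\Delta\|_n+k^2\beta(\|\Delta\|_n+a).$$

Together with (7), this yields

$$\mathcal R(v)\le C(\beta^2+a^2). \tag{8}$$

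Because of the rounding, all possible iterates belong to a deterministic set of size at most $(L+1)\{N_0(2n+1)^d\}^L$. Let $\nu$ be the maximum of $\|P_U\{\psi(v)-\bar\psi(v)\}\|_n$ over this set and over $U\in\mathcal D(v)$.

For fixed $v$ and a unit vector $u$, Hoeffding's inequality gives $\mathbb P(\langle\psi(v)-\bar\psi(v),u\rangle>x)\le e^{-2nx^2}$. The unit sphere of $U$ has a $1/2$-net of at most $5^d$ points. A union bound therefore gives

$$\mathbb E\nu^2\le CL(d\log n+\log N_0)/n .$$

At each step, the selected $U$ and the rounded vector $h$ satisfy

$$\|P_U\bar\psi\|_n\ge\beta-2\nu,\qquad \|h-P_U\bar\psi\|_n\le\nu+n^{-1/2}.$$

Hence

$$\mathcal R(v+h/\bar b)\le\mathcal R(v)+\frac{\|h-P_U\bar\psi\|_n^2-\|P_U\bar\psi\|_n^2}{2\bar b}\le(1-C^{-1})\mathcal R(v)+C(a^2+\nu^2+n^{-1}),$$

where the second inequality uses (8). Iterating $L$ times and applying (7) proves the lemma. □

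*Proof of Theorem 2* Fix an admissible $g$ and put $B=B(v)$. Since $B$ contains $v$ and the constants,

$$f^*-v=(f^*-g)+P_B(g-v)+\sum_{j\in S}(I-P_B)g_j .$$

The last sum equals $(I-P_B)(g-v)$, so its norm is at most $\|g-v\|_n$. Each of its terms has norm at most $\Lambda$. By Theorem 1, it is a sum of fewer than $2^s$ vectors from members of $\mathcal D(v)$, each of norm at most $2\|g-v\|_n+1/n$.

Lemma 3 applies with $k=2^s$ and $a=\|g-f^*\|_n+1/n$. Both $d$ and $\log N_0$ are at most $CG$, which gives the result. □

**Lemma 4** *For independent and identically distributed observations satisfying A1,*

$$\mathbb E\,\mathcal E(\hat f)\le\bar b\,\mathbb E\|\hat v-f^*\|_{n+1}^2 .$$

*On the right, $\hat v$ is computed from $n+1$ observations whose responses are each hidden independently with probability $1/2$. These modified observations satisfy A1 with $b/2$ in place of $b$.*

*Proof* The modified error has distribution function $\{F(\cdot\mid x)+\tau\}/2$, which proves the last claim. The new point is placed uniformly at random. So $\mathbb E\{\hat f(X)-f^*(X)\}^2$ is the average over $i$ of $\mathbb E[\{\hat v_i-f^*(x_i)\}^2\mid y_i\text{ hidden}]$, which is at most $2\mathbb E\|\hat v-f^*\|_{n+1}^2$. Finally, $\mathcal E(f)\le(\bar b/2)\mathbb E\{f(X)-f^*(X)\}^2$ for every $f$. □

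*Proof of Corollary 1* Take $\Lambda=1$ and $g_j=P_{V_j}f_j^*$. The leading eigenspace minimizes the worst-case empirical approximation error of the RKHS unit ball among subspaces of dimension $q$. This error is therefore at most the uniform approximation error of any $q$-dimensional space of functions. It is:

- zero for kernels of rank at most $q$;
- at most $Ce^{-q}$ for the Gaussian kernel, by Taylor expansion;
- at most $Cq^{1/2-m}$ for the Sobolev space, by piecewise polynomial approximation.

For (i), take $q=\lceil C\log n\rceil$ and combine (3), Theorem 2 and Lemma 4.

For (ii), use (4) to get $G\le C(q\log n)^{C'}n^{\varepsilon/4}$, with $C'$ depending only on $s,A,\varepsilon$. Take $q=\lceil n^{\varepsilon/(4C')}\rceil$. The squared approximation error is then $O(1/n)$ once $2m-1\ge4C'/\varepsilon$. Theorem 2 and Lemma 4 complete the proof. □

*Proof of Theorem 3* By Lemma 4 it suffices to bound the empirical error, and we may assume that $n$ is large. Put $Q=\lceil(n/\log^2n)^{1/(2m+1)}\rceil$ and $\delta=1/n$. By (4), there are constants $t$ and $\kappa>0$, depending only on $s,m,A$, such that $q=\lceil n^\kappa\rceil$ gives $q<Q$ and $G\le Q$. Set $\alpha_0=1/(2\kappa)$.

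Let $V_j$ be spanned by $\phi_l(X_j)$ for $l\le q$. Let $\Phi_j$ map a coefficient vector $(c_l)_{q<l\le Q}$ to $\sum_lc_l\phi_l(X_j)\in\mathbb R^n$. Denote its range by $W_j$ and its adjoint by $\Phi_j^*$. Put $\theta_j=(\theta_{jl})_{q<l\le Q}$, which is zero for $j\notin S$.

Given $v$, let $\hat S$ contain the $s$ indices with the largest Euclidean norms $|\Phi_j^*v|$. Let $B$ be spanned by $v$, the constants, and the spaces $W_j$ with $j\in\hat S$. Let $\mathcal D(v)$ consist of $B$, all the spaces $(I-P_B)W_j$, and the family that Theorem 1 gives for the spaces $(I-P_B)V_j$. Then $d\le CQ$ and $\log N_0\le C\log n$.

With probability at least $1-C/n$, for all $j$,

$$\|\Phi_j\|_{\rm op}\le2,\qquad |\Phi_j^*f^*-\theta_j|\le a_0:=C\sqrt{Q\log n/n}. \tag{9}$$

For the first bound, $\Phi_j^*\Phi_j$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $2Q/n$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), its norm exceeds 4 with probability at most $Q(e^3/4^4)^{n/(2Q)}$.

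For the second bound, A2 gives $|\mathbb E\Phi_j^*f^*-\theta_j|\le Cq^{-\alpha}\le Cn^{-1/2}$. Hoeffding's inequality and a union bound control the fluctuations of all coordinates.

Assume (9), and let $\Delta=f^*-v$. Then $|\Phi_j^*v-\theta_j|\le a_0+2\|\Delta\|_n$ for all $j$. If $j\in S\setminus\hat S$, some index outside $S$ was selected in preference to $j$. It follows that

$$|\theta_j|\le2(a_0+2\|\Delta\|_n)\qquad(j\in S\setminus\hat S). \tag{10}$$

Write $f^*=\mu_\tau+\sum_{j\in S}(g_j+\Phi_j\theta_j)+w_0$. Here $g_j\in V_j$ contains the terms with $l\le q$, and $w_0$ contains those with $l>Q$. Since $m>1/2$, we have $\|g_j\|_n\le C$. Also $\mathbb E\|w_0\|_n^2\le s^2Q^{-2m}$. Now

$$\Delta-w_0=P_B(\Delta-w_0)+\sum_{j\in S\setminus\hat S}(I-P_B)\Phi_j\theta_j+\sum_{j\in S}(I-P_B)g_j .$$

Put $a=a_0+\|w_0\|_n$. By (9) and (10), the first term and each term of the middle sum have norm at most $C(\|\Delta\|_n+a)$. By subtraction, so does the last sum. Theorem 1 splits that sum into vectors from members of $\mathcal D(v)$ that obey a bound of the same form.

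Lemma 3 thus applies with this $a$ and a constant $k$. When (9) fails, the squared error is at most $4\bar f^2$. Averaging over the design gives

$$\mathbb E\|\hat v-f^*\|_n^2\le C\big(Q^{-2m}+Q\log^2n/n\big),$$

which is the claimed rate. □
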